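# Level Set Estimation by Elastic Active Contours: The Price of Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active contours are commonly computed by gradient descent, which need not find the global minimum of their energy. This paper determines, up to logarithmic factors, what this costs in level set estimation. A $d$-dimensional image, monotone in one direction, is observed in Gaussian white noise of variance $1/n$. The boundary of its level set is a periodic graph with Hölder exponent $\alpha\le1$. The contour uses a fixed smoothing scale and a quadratic regularizer of order $s\in[\alpha,1]$. A suitably tuned global minimizer attains the minimax excess risk $n^{-\alpha/(\alpha+d-1)}$. There is also a tuning under which *every* equilibrium attains the rate $n^{-\beta}$, where
$$\frac1\beta=1+\frac{d-1}{\alpha}+\Big(2-\frac{d-1}{2s}\Big)_+ .$$
Descent from the edge of the image does no better under any deterministic tuning with at least $(\log n)^2$ pixels per resolution cell. Such descent can therefore be nearly minimax optimal exactly when $d-1\ge4s$. For Lipschitz boundaries and classical tension, this means $d\ge5$. In the plane the rate is $n^{-2/7}$, against a minimax rate of $n^{-1/2}$.

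## I. Active Contours for Level Set Estimation

An active contour, or snake, is an elastic surface which moves under forces derived from an image until it comes to rest [2], [3]. To estimate the set on which a function $f$ exceeds a level $\gamma$, the contour is pushed outward where the smoothed data exceed $\gamma$ and inward elsewhere. Its energy is not convex, and noise can stop it far from the true boundary.

Willett and Nowak [1] developed a tree-based level set estimator and contrasted it with active contours. They noted that contours resist theoretical analysis and may miss the global optimum, and they proposed developing the connection between the two methods. This leaves a basic question: how accurate is the contour at which descent actually stops?

We answer this question for graph-shaped contours with quadratic regularization at a fixed scale. The noise is white and Gaussian, and the image is monotone in the vertical direction. Up to logarithmic factors, and with $\beta$ as in the abstract:

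- the global minimizer can be tuned to attain the minimax rate (Theorem 5);
- one tuning makes all equilibria, stable or not, attain $n^{-\beta}$ (Theorem 6); and
- no admissible tuning lets descent from the image edge improve on $n^{-\beta}$ (Theorem 7).

For Lipschitz boundaries and classical tension ($\alpha=s=1$), the rates are as follows.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| minimax rate; global minimizer | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/d}$ |
| gradient descent; worst equilibrium | $n^{-2/7}$ | $n^{-1/4}$ | $n^{-2/9}$ | $n^{-1/d}$ |

The gap comes from the feature which distinguishes level sets from edges: $f$ may cross the level at a cliff or on a nearly flat plain. Cliffs call for little smoothing. With little smoothing, the noise holds the contour still on a plain.

### A. Paper structure

Section II defines the model and the estimator. Section III studies an elastic surface in pure noise, and bounds from both sides the force needed to move it. Section IV contains the main theorems. Section V shows that this force is exponentially small above the critical dimension. Section VI discusses the scope of the results, and Section VII contains the proofs.

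### B. Relationship to existing work

Minimax rates for sets with regular boundaries are studied in [1], [4], [5], [6], chiefly through global optimizers of empirical criteria. Energies like ours can be minimized globally by minimum cuts or convex relaxation [7], [8]. Our lower bound therefore concerns descent, and is not a claim of computational hardness. We know of no earlier matching bounds for the statistical risk of contours at local minima.

The mechanism comes from the physics of elastic interfaces. The pinning exponent in Lemma 4 and the critical dimension are predicted by the scaling argument of Larkin and Ovchinnikov [9]; we prove the prediction in the form needed here. The comparison principle is Middleton's no-passing rule [10]. Measuring the pinning force with a weak spring follows [17]. Lemmas 1 and 2 give a quantitative form of the "dimensional reduction" of [11].

The closest analysis is that of Fyodorov, Le Doussal, Rosso and Texier [12]. They express the mean number of equilibria as an expected determinant, use it to bound the depinning force from above, and evaluate it for a line. The limit of large codimension is treated in [13], [14]. We start from the same representation. We add a nonasymptotic determinant bound which holds for arbitrary attractive couplings, and a monotonicity argument which gives lower bounds. Pinning has also been proved by constructing supersolutions, for obstacles of one sign in [15] and for a line in a mean-zero medium in [16].

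## II. Problem Formulation

Let $D=d-1\ge1$, $0<\alpha\le s\le1$ and $\mathbb T=\mathbb R/\mathbb Z$. Take the level to be $\gamma=0$. We observe
$$dY=f(x,y)\,dx\,dy+n^{-1/2}\,dB,\qquad (x,y)\in\mathbb T^D\times[0,1],$$
where $B$ is Gaussian white noise. This is the usual idealization of an image with $n$ pixels.

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and depend only on $d,\alpha,s$ and the kernel $K$ introduced below. Inequalities between vectors or matrices are entrywise, and $\succ,\succeq$ refer to the positive definite order.

### A. Image class and error metric

Let $\mathcal D_\alpha$ be the set of measurable $f$ such that

1) $|f|\le1$;
2) $f\ge0$ below, and $f\le0$ above, the graph of some $g:\mathbb T^D\to[\frac14,\frac34]$ with $|g(x)-g(x')|\le|x-x'|^\alpha$; and
3) $f(x,\cdot)$ is nonincreasing for each $x$.

This is a periodic version of the boundary fragment class of [1], with the third condition added. Some such condition is needed for local methods. If $f$ vanishes on a horizontal band, a flat contour inside the band stays there even without noise, whatever lies beyond it.

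The error of a contour $u$ is the excess risk of [1],
$$\mathcal E(u)=\int_{\mathbb T^D}\int_{u(x)}^{g(x)}f(x,y)\,dy\,dx .$$
This is the integral of $|f|$ over the region between the two graphs. Define
$$\frac1{\beta_*}=1+\frac D\alpha,\qquad \frac1\beta=\frac1{\beta_*}+\Big(2-\frac D{2s}\Big)_+ .$$
Every estimator has worst-case risk at least $cn^{-\beta_*}$ on $\mathcal D_\alpha$. This is the standard Assouad bound [4] for $f=\operatorname{sign}(g-y)$, using bumps of height $n^{-\beta_*}$ and width of order $n^{-\beta_*/\alpha}$.

### B. The contour energy

A *tuning* consists of an integer $N\ge1$, a bandwidth $0<h\le\frac14$ and a stiffness $\lambda>0$, all deterministic. It is *admissible* if $nhN^{-D}\ge(\log n)^2$, so that a resolution cell holds at least $(\log n)^2$ pixels.

Divide $\mathbb T^D$ into cubes $C_i$ with side $1/N$ and centers $x_i$, indexed by $\Lambda=(\mathbb Z/N\mathbb Z)^D$. Fix a smooth even probability density $K$ supported in $[-\frac12,\frac12]$. For $y\in I=[\frac18,\frac78]$, the smoothed image is
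$$Y_i(y)=\frac{N^D}{h}\int_{C_i\times[0,1]}K\Big(\frac{y-y'}h\Big)\,dY(x,y').$$
A contour is a vector $u\in I^\Lambda$, regarded as a function which is constant on each cube. Its energy is
$$J(u)=\frac\lambda2\langle u,Lu\rangle-\sum_i\int_{1/2}^{u_i}Y_i(y)\,dy,\qquad L=(-\Delta)^s,$$
where $\Delta$ is the nearest-neighbor Laplacian on $\Lambda$. The choice $s=1$ gives the tension term of [2]. For $s<1$,
$$L=c_s\int_0^\infty(\mathrm{Id}-e^{\tau\Delta})\,\tau^{-1-s}\,d\tau. \tag{1}$$
In either case $L$ is irreducible, its rows sum to zero, and its off-diagonal entries are nonpositive.

### C. Equilibria and descent

The force on the contour is $F_i(u)=Y_i(u_i)-\lambda(Lu)_i$. Call $u$ an *equilibrium* if $F_i(u)\le0$ whenever $u_i<\frac78$, and $F_i(u)\ge0$ whenever $u_i>\frac18$. Every local minimizer of $J$ is an equilibrium.

Projected gradient descent replaces $u$ by the projection of $u+\tau F(u)$ onto $I^\Lambda$. For small $\tau$ this map preserves order. Started at the lower edge $u\equiv\frac18$, the iterates increase to the least equilibrium, which we denote by $\widehat u$. Order preservation, applied to $v\wedge\frac78$, also shows that
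$$v\ge\tfrac18\ \text{ and }\ F_i(v)\le0\text{ whenever }v_i<\tfrac78\quad\Longrightarrow\quad\widehat u\le v. \tag{2}$$

## III. Elastic Surfaces in Pure Noise

Extend the white noise to $\mathbb T^D\times\mathbb R$ and write
$$Y_i(y)=f_i(y)+\varepsilon V_i(y/h),\qquad \varepsilon=\|K\|_2\sqrt{N^D/(nh)} .$$
Here $f_i=\mathbb EY_i$ is nonincreasing. The $V_i$ are independent smooth stationary Gaussian processes. Their covariance $R$ satisfies $R(0)=1$, and $R(y)=0$ for $|y|\ge1$.

Put $\kappa=\lambda h$ and $\sigma=\varepsilon/\kappa$. If heights are measured in units of $h$ and forces in units of $\kappa$, noise and elasticity together exert the force $\sigma V(u)-Lu$, where $V(u)=(V_i(u_i))_i$. Adding a spring of strength $\mu>0$ leads to the equation
$$Au=\sigma V(u),\qquad A=L+\mu,\qquad u\in\mathbb R^\Lambda. \tag{3}$$

Call $v$ a *supersolution* if $Av\ge\sigma V(v)$. Since $V$ grows sublinearly, large constants are supersolutions and very negative constants are subsolutions. Evaluating at a minimum point shows that the supersolutions have a common lower bound. Monotone iteration therefore gives a *least solution* of (3), which lies below every supersolution.

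For a positive definite $M\times M$ matrix $A$ and a standard Gaussian vector $v$, set $H=A+b\operatorname{diag}(v)$ and define
$$\nu(A)=\max_i\|A^{-1}e_i\|_2,\qquad Z(A,b)=\frac{\mathbb E[\det H;\ H\succ0]}{\det A}.$$

**Lemma 1** *Suppose the off-diagonal entries of $A$ are nonpositive. Then $Z(A,b)\ge1$. There is an absolute constant $c_0>0$ such that $Z(A,b)\le2$ whenever $b^2\nu(A)^2\log(2M)\le c_0$.*

This and the remaining results are proved in Section VII. The condition allows $b$ to be much larger than the least eigenvalue of $A$, so it does not force $H$ to be positive definite with high probability.

Write $Z_\mu=Z\big(L+\mu,\sigma\sqrt{-R''(0)}\big)$. The eigenvalues of $L$ are $\omega_k\asymp|k/N|^{2s}$, with $k\in\mathbb Z^D$ ranging over a centered cube of side $N$. Also $\nu(L+\mu)^2=N^{-D}\sum_k(\omega_k+\mu)^{-2}$. Hence $\nu(L+\mu)\le1/\mu$ for all $\mu$, and
$$\nu(L+\mu)^2\le C\mu^{-(2-D/2s)_+}\qquad(N^{-2s}\le\mu\le1), \tag{4}$$
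with an extra factor $\log(2/\mu)$ if $D=4s$.

**Lemma 2** *Let $u$ be the least solution of (3). Then $\xi=V(u)$ has a density with respect to the standard Gaussian measure which is at most $Z_\mu$ and is nonincreasing in each coordinate.*

Thus, when $Z_\mu\le2$, the noise felt by the surface behaves almost as if the surface had been fixed in advance. The next lemma shows that a force of $3\mu$ then prevents any contour from stalling far below a prescribed shape.

**Lemma 3** *Suppose $|\Lambda|\le n$ and $\sigma^2\nu(L+\mu)^2\log n\le c_1$, for a sufficiently small constant $c_1$. Fix $w\in\mathbb R^\Lambda$. With probability at least $1-n^{-20}$, every $v\ge w-n^{20}$ such that*
$$(L(v-w))_i\ge\sigma V_i(v_i)+3\mu\quad\text{whenever }v_i<w_i$$
*satisfies $v>w-3$.*

In the other direction, let $u$ be the least solution of (3) with spring strength $m$. Define the *pinning force*
$$\Phi=-m\,\mathbb Eu_i=-\sigma\,\mathbb E\xi_i .$$
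The two expressions agree, and do not depend on $i$, by translation invariance.

**Lemma 4** *Let $D<4s$, $q=4s/(4s-D)$ and $F_*(\sigma)=\min(\sigma,\sigma^q)$. If $|\Lambda|\le n$ and $N^{-2s}\le m\le F_*(\sigma)$, then*
$$\Phi\ge F_*(\sigma)(\log n)^{-C}.$$

The heuristic of [9] explains the exponent. A patch of side $\ell$ feels an average noise of size $\sigma\ell^{-D/2}$, and resists a unit deformation with force $\ell^{-2s}$. When $D<4s$, these balance at $\ell^{-2s}=\sigma^q$. When $D>4s$ and $\sigma$ is small, elasticity dominates at every scale.

## IV. Performance Analysis

### A. Global minimizers

**Theorem 5** *There is an admissible tuning for which every global minimizer $u^\star$ of $J$ satisfies*
$$\sup_{f\in\mathcal D_\alpha}\mathbb E\,\mathcal E(u^\star)\le n^{-\beta_*}(\log n)^C .$$

The energy itself therefore loses at most a logarithmic factor, in every dimension.

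### B. Arbitrary equilibria

**Theorem 6** *Let $h=((\log n)^4/n)^\beta$, let $N$ be the power of two in $[h^{-1/\alpha},2h^{-1/\alpha})$, and let $\lambda=1/h$. This tuning is admissible, and*
$$\sup_{f\in\mathcal D_\alpha}\mathbb E\Big[\max_{u\text{ an equilibrium}}\mathcal E(u)\Big]\le n^{-\beta}(\log n)^C .$$

The bound applies to any algorithm which reaches an equilibrium, from any initialization. It does not assume that the equilibrium is unique.

### C. A matching lower bound

**Theorem 7** *For every admissible tuning, the limit $\widehat u$ of descent from the lower edge satisfies*
$$\sup_{f\in\mathcal D_\alpha}\mathbb E\,\mathcal E(\widehat u)\ge n^{-\beta}(\log n)^{-C}.$$

Together, the three theorems show that descent loses a power of $n$ if and only if $d-1<4s$.

### D. Choosing the regularizer

All orders $s\in[\alpha,1]$ give the same exponent at the global minimum. Under descent they differ, and $s=\alpha$ is best. For example, take a planar boundary with $\alpha=\frac14$, whose minimax rate is $n^{-1/5}$. Descent with classical tension attains only $n^{-2/13}$. With the nonlocal regularizer $s=\frac14$, every equilibrium attains $n^{-1/5}$ up to logarithms.

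## V. Pinning Above the Critical Dimension

For $D>4s$ the pinning force remains positive, but it is smaller than every power of the noise strength.

**Theorem 8** *Let $D>4s$. For all sufficiently small $\sigma$, all $N\ge N_0(\sigma)$ and all $m\in[N^{-2s},1]$,*
$$e^{-C/\sigma^2}\le\Phi\le e^{-c/\sigma^2}.$$

These bounds are uniform in the volume, so they persist as $N\to\infty$ and $m\to0$ within the stated range.

## VI. Conclusions

For elastic contours on monotone boundary fragments in white noise, the statistical cost of local minima has an exact exponent. It vanishes when $d-1\ge4s$. Below that dimension, no admissible choice of resolution, bandwidth and stiffness removes it.

The analysis does not cover closed contours, bending energies, non-Gaussian noise, data-driven tuning or coarse-to-fine schedules. In particular, Theorem 7 does not exclude better rates for the last two. We have not tried to optimize the logarithmic factors.

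## VII. Proofs of Lemmas and Theorems

Throughout this section, $\varphi$ is the standard normal density.

**Proof of Lemma 1** Let $Q_b$ be the standard Gaussian measure reweighted by $\det H\cdot\mathbf 1\{H\succ0\}$. In this proof $\mathbb E$ denotes expectation under $Q_b$, and $\nu=\nu(A)$.

The set $\{v:H\succ0\}$ is convex and $\log\det H$ is concave on it. Hence $Q_b$ is a 1-Lipschitz image of the Gaussian measure [18]. It satisfies the Gaussian Poincaré and concentration inequalities with the same constants. On this set $G=H^{-1}$ has nonnegative entries, because the off-diagonal entries of $H$ are nonpositive.

*Step 1: the mean of $G$.* Fix all coordinates except $v_i$. Then $H\succ0$ exactly when $v_i$ exceeds some number $a$. Moreover, $\det H$ is proportional to $v_i-a$, and $G_{ii}=1/(b(v_i-a))$. The cofactor $G_{ij}\det H\ge0$ does not depend on $v_i$. Since $\int_a^\infty v\varphi(v)\,dv=\varphi(a)>0$, we get $\mathbb E[v_iG_{ij}]\ge0$.

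Taking expectations in $HG=\mathrm{Id}$ gives $A\,\mathbb EG\le\mathrm{Id}$. As $A^{-1}\ge0$, it follows that
$$0\le\mathbb EG\le A^{-1}. \tag{5}$$

*Step 2: $H$ is typically far from singular.* We have $\partial G/\partial v_j=-bGe_je_j^TG$. So the Jacobian of $v\mapsto Ge_i$ has Hilbert–Schmidt norm at most $b\,\nu(H)^2$. Consequently $\rho=1/\nu(H)$ is $b$-Lipschitz, and the Jacobian of $\Psi_i=\rho^2Ge_i$ has Hilbert–Schmidt norm at most $3b$. Note that $\max_i\|\Psi_i\|_2=\rho$.

The Poincaré inequality, applied to each coordinate of $\Psi_i$, gives $\mathbb E\|\Psi_i-\mathbb E\Psi_i\|_2\le3b$. Concentration then gives
$$\mathbb E\max_i\|\Psi_i-\mathbb E\Psi_i\|_2\le3b\big(1+\sqrt{2\log M}\big).$$
Let $\bar\rho=\mathbb E\rho$. Splitting according to whether $\rho\le2\bar\rho$, and using (5),
$$\|\mathbb E\Psi_i\|_2\le4\bar\rho^2\nu+\mathbb E[\rho;\rho>2\bar\rho]\le4\bar\rho^2\nu+2\,\mathbb E|\rho-\bar\rho|\le4\bar\rho^2\nu+2b .$$
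Therefore
$$\nu\bar\rho\le4(\nu\bar\rho)^2+Cb\nu\sqrt{\log(2M)} .$$
For small $c_0$ the last term is below $\frac1{16}$, which rules out $\nu\bar\rho=\frac18$. The same holds for every smaller $b$. Now $\bar\rho$ is continuous in $b$, by dominated convergence with $\rho\le H_{11}$, and $\nu\bar\rho=1$ at $b=0$. Hence $\bar\rho>1/(8\nu)$. By concentration,
$$Q_b(\rho\le b)\le e^{-c/(b\nu)^2}. \tag{6}$$

*Step 3: differentiation.* Since $\det H$ vanishes on the boundary of $\{H\succ0\}$,
$$b\,\partial_b\log Z=\sum_i\mathbb E[bv_iG_{ii}].$$
Given the other coordinates, $bv_iG_{ii}$ has mean $\varphi(a)/\int_a^\infty(v-a)\varphi(v)\,dv$. This is positive, so $Z\ge1$ for every $b$.

Restricting the next integral to $[a,a+(1+|a|)^{-1}]$ shows that
$$\varphi(a)\le C\int_a^{a+1}(1+v^2)(v-a)\varphi(v)\,dv .$$
If $v_i-a\le1$, then $G_{ii}\ge1/b$ and so $\rho\le b$. Thus
$$\mathbb E[bv_iG_{ii}]\le C\,\mathbb E[1+v_i^2;\ \rho\le b].$$
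Integration by parts and (5) give $\mathbb Ev_i=\mathbb E[bG_{ii}]\in[0,b\nu]$, so $\mathbb Ev_i^4\le C$ by concentration. By Cauchy–Schwarz and (6),
$$b\,\partial_b\log Z\le CMe^{-c/(b\nu)^2}.$$
Integrating from $0$ gives $\log Z\le CMe^{-c/(b\nu)^2}$. This is at most $\log2$ if $c_0$ is small. ■

**Proof of Lemma 2** Write $T_wV=(V_i(w_i+\cdot))_i$. For deterministic $w$, this field has the law of $V$. Let $\mathcal M$ be the set of fields $W$ for which no $z\le0$, $z\ne0$, satisfies
$$Az\ge\sigma\big(W(z)-W(0)\big). \tag{7}$$
A solution $u$ of (3) is the least one exactly when $T_uV\in\mathcal M$.

Let $\Psi\ge0$ be measurable. Apply the area formula to $v\mapsto Av-\sigma V(v)$, writing the image point as $Aw$:
$$\int_{[0,1]^\Lambda}(\Psi\mathbf 1_{\mathcal M})(T_vV)\,\big|\det(A-\sigma\operatorname{diag}V'(v))\big|\,dv=\det A\int\sum_{\substack{v\in[0,1]^\Lambda\\A(v-w)=\sigma V(v)}}(\Psi\mathbf 1_{\mathcal M})(T_vV)\,dw .$$
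A term on the right vanishes unless $v-w$ is the least solution for the field $T_wV$. The expectation of the right side is therefore
$$\det A\int\mathbb E\big[\Psi(T_uV);\ u+w\in[0,1]^\Lambda\big]\,dw=\det A\cdot\mathbb E\Psi(T_uV).$$

Let $H=A-\sigma\operatorname{diag}V'(0)$. On $\mathcal M$ we have $H\succeq0$. Otherwise its lowest eigenvalue would be negative, with an eigenvector $\psi>0$ by the Perron–Frobenius theorem, and a small negative multiple of $\psi$ would satisfy (7). Stationarity, applied to the left side, now gives
$$\mathbb E\Psi(T_uV)=\frac{\mathbb E[\Psi(V)\,\mathbf 1_{\mathcal M}(V)\det H]}{\det A}. \tag{8}$$

Decompose $V_i(y)=V_i(0)R(y)+\widetilde V_i(y)$. The field $\widetilde V$ is independent of $V(0)$, and it determines $H$ because $R'(0)=0$. Since $R\le1$, increasing $V_i(0)$ cannot increase the right side of (7). Thus $\mathbf 1_{\mathcal M}$ is nonincreasing in $V(0)$. Averaging (8) over $\widetilde V$ proves both claims. ■

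**Proof of Lemma 3** For each integer $3\le j\le n^{20}$, let $w^j=w-j+2$. Let $u^j$ be the least solution of $A(u-w^j)=\sigma V(u)$. Then $u^j-w^j$ has the law of $\sigma A^{-1}\xi$. By Lemmas 1 and 2,
$$\mathbb P(\|u^j-w^j\|_\infty>1)\le4|\Lambda|\,e^{-1/(2\sigma^2\nu(A)^2)}\le n^{-40}.$$
Work on the event that $\|u^j-w^j\|_\infty\le1$ for all $j$.

Suppose $v$ satisfies the hypotheses and $j\le\max(w-v)<j+1$ for some $j\ge3$. At a site where $v_i<u_i^j$, we have $v_i<w_i$ and $v_i-w_i^j>-3$. Hence $(A(v-w^j))_i\ge\sigma V_i(v_i)$ at that site.

Lowering other coordinates preserves a supersolution inequality, so $v\wedge u^j$ is a supersolution. It follows that $v\ge u^j\ge w-j+1$. This contradicts $\max(w-v)\ge j$. ■

**Proof of Lemma 4** Here $A=L+m$. The bounds (9)–(13) below hold for all $D$, $\sigma$ and $m$.

*Step 1: a coupling.* Couple $\xi$ with a standard Gaussian vector $\zeta$ through successive conditional quantiles. By Lemma 2, each conditional density is $\varphi$ times a nonincreasing function. Hence $\chi=\zeta-\xi\ge0$.

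For this coupling, $\mathbb E\|\chi\|_2^2$ is at most twice the relative entropy of the law of $\xi$ [20]. That entropy is at most $\log Z_m$. Applying a uniform random translation of $\Lambda$ makes the coupling translation invariant, and then
$$\mathbb E\chi_0=\Phi/\sigma,\qquad\mathbb E\chi_0^2\le2|\Lambda|^{-1}\log Z_m. \tag{9}$$

By Prékopa's theorem [19], $Z_m\det(L+m)$ is log-concave in $m$. Compare its values at $m$, $m+\mu$ and $m+2\mu$, and use $Z_{m+2\mu}\ge1$. For every $\mu>0$ this gives
$$\log Z_m\le2\log Z_{m+\mu}+\sum_k\log\Big(1+\frac{\mu^2}{(\omega_k+m)^2}\Big). \tag{10}$$

*Step 2: a criterion for pinning.* Let $\theta\ge0$ be a unit vector and let $t>0$. Let $u'$ be the least solution of $Au'=\sigma V(u')-\sigma t\theta$. Then $u'\le u$. A deterministic shift of heights shows that $\xi'=V(u')$ has the law of $\xi$. We claim that
$$\mathbb P(u-u'\ge1\text{ on }\operatorname{supp}\theta)\ge\tfrac12\quad\Longrightarrow\quad\Phi\ge\frac{\sigma\varphi(t+1)}{3\|\theta\|_1}. \tag{11}$$

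Write $W=T_uV=X\theta R+W^\perp$, where $X=\langle\theta,\xi\rangle$. For fixed $W^\perp$, membership in $\mathcal M$ is monotone in $X$, and the determinant in (8) does not depend on $X$. So, given $W^\perp$, the variable $X$ is a standard normal conditioned to lie below some $a=a(W^\perp)\le\infty$.

On the event in (11), the vector $z=u'-u$ has $R(z_i)=0$ wherever $\theta_i>0$. It therefore satisfies (7), with equality, for the field $W+t\theta R$. That field lies outside $\mathcal M$, so $X+t\ge a$.

Since $\mathbb P(X>1)<\frac16$, we obtain $\mathbb P(a\le t+1)\ge\frac13$. The conditional mean of $X$ is $-\varphi(a)/\int_{-\infty}^a\varphi$, which is nonpositive and increasing in $a$. Thus $\mathbb EX\le-\varphi(t+1)/3$. As $\mathbb EX=-\|\theta\|_1\Phi/\sigma$, this proves (11).

*Step 3: a single site.* Take $\theta=e_0$. Since $u-u'\ge0$ and $L_{00}\le4D$,
$$(4D+m)(u_0-u_0')\ge(A(u-u'))_0=\sigma(t+\xi_0-\xi_0').$$
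Either $\Phi>\sigma$, or (9) gives $\mathbb E|\xi_0|\le2$. In the second case $\mathbb P(|\xi_0-\xi_0'|>8)\le\frac12$, and (11) applies with $t=8+(4D+m)/\sigma$. In both cases
$$\Phi\ge\frac\sigma3\,\varphi\Big(9+\frac{4D+m}\sigma\Big). \tag{12}$$
This proves the lemma for $\sigma\ge1$, since then $m\le\sigma$.

*Step 4: a maximal inequality.* Let $B$ be a cube of side $\lfloor\ell\rfloor$, where $1\le\ell\le N$. The kernel of $P_\tau=e^{\tau\Delta}$ is a product of symmetric unimodal kernels on the cycle, each bounded by $C(\tau^{-1/2}+N^{-1})$. Hence
$$\sum_j\max_{i\in B}P_\tau(i,j)\le C(1+\ell/\sqrt\tau)^D.$$
By Jensen's inequality, every translation invariant random field $S$ and every $p\ge1$ satisfy
$$\mathbb E\max_B|P_\tau S|\le C(1+\ell/\sqrt\tau)^{D/p}\,\|S_0\|_{L^p}. \tag{13}$$

*Step 5: a patch.* Let $\sigma<1$, and define $\ell$ by $\ell^{-2s}=\sigma^q$. Then $1\le\ell\le N$ and $\sigma\ell^{2s-D/2}=1$. Take $\theta=\mathbf 1_B/\sqrt{|B|}$ and $\Gamma=(L+\ell^{-2s})^{-1}$. Since $m\le\ell^{-2s}$ and $u-u'\ge0$,
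$$u-u'\ge\sigma\Gamma(t\theta+\xi-\xi'). \tag{14}$$

By Bernstein's theorem, $\Gamma=\int P_\tau\,\Upsilon(d\tau)$, where the positive measure $\Upsilon$ has Laplace transform $x\mapsto(x^s+\ell^{-2s})^{-1}$. Evaluating the transform at $0$, $1/\tau$ and $\ell^{-2}$ gives
$$\Upsilon[0,\infty)=\ell^{2s},\qquad\Upsilon[0,\tau]\le e\tau^s,\qquad\Upsilon[0,\ell^2]\ge(\tfrac12-\tfrac1e)\ell^{2s}.$$
For $\tau\le\ell^2$ we have $P_\tau\mathbf 1_B\ge c$ on $B$. Thus $\sigma\Gamma\theta\ge c$ on $B$. The first two bounds on $\Upsilon$ also give, for each fixed $0\le y<2s$,
$$\int(1+\ell/\sqrt\tau)^y\,\Upsilon(d\tau)\le C\ell^{2s}.$$

Since $D<4s$, we may fix $p\in(1,2)$ with $D/p<2s$, and $p'\ge 1$ with $D/2+D/p'<2s$. Apply (13) to $\chi$ with exponent $p$. Apply it also at time $\tau/2$, with exponent $p'$, to the Gaussian field $P_{\tau/2}\zeta$. This field has standard deviation at most $C\ell^{-D/2}(1+\ell/\sqrt\tau)^{D/2}$. Integrating both bounds against $\Upsilon$ gives
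$$\mathbb E\max_B|\sigma\Gamma\xi|\le C\big(1+\ell^{D/2}\|\chi_0\|_{L^p}\big). \tag{15}$$

Take $\mu=C(\sigma^2\log n)^{q/2}$ with $C$ large. By (4), the bound $\nu\le1/\mu$ and Lemma 1, we have $Z_{m+\mu}\le2$. Since $\omega_k+m\ge c((1+|k|)/N)^{2s}$ and $D<4s$, (10) gives $\log Z_m\le C|\Lambda|\mu^{D/2s}$. By (9),
$$\|\chi_0\|_{L^2}\le\ell^{-D/2}(\log n)^C .$$

Let $C'$ be a large constant. If $\mathbb E\chi_0\ge\ell^{-D/2}(\log n)^{-C'}$, the lemma follows from (9), because $\sigma\ell^{-D/2}=\sigma^q$.

Otherwise, interpolation between $L^1$ and $L^2$ gives $\|\chi_0\|_{L^p}\le\ell^{-D/2}$. The left side of (15) is then bounded by a constant, for both $\xi$ and $\xi'$. By (14) and Markov's inequality, the hypothesis of (11) holds for a sufficiently large constant $t$. Hence $\Phi\ge c\sigma\ell^{-D/2}=c\sigma^q$. ■

**Two deterministic estimates** Suppose $N^{-\alpha}\le h$ and $h\ge1/n$. Put
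$$\tilde g_i=g(x_i)/h,\qquad U_i(y)=\int_y^{\tilde g_i}f_i(hz)\,dz .$$
Since $|f|\le1$, smoothing and replacing $g(x)$ by $g(x_i)$ each change the risk by $O(h)$. So for every contour $hu$,
$$\Big|\mathcal E(hu)-\frac h{|\Lambda|}\sum_iU_i(u_i)\Big|\le Ch. \tag{16}$$

Next, $|\tilde g_i-\tilde g_j|\le\min(|i-j|^\alpha,1/h)$. This implies
$$\langle\tilde g,L\tilde g\rangle\le C|\Lambda|\log n. \tag{17}$$
For $s=1$ this is immediate. For $\alpha\le s<1$ it follows from (1) and the bound
$$\langle\tilde g,(\mathrm{Id}-e^{\tau\Delta})\tilde g\rangle\le C|\Lambda|\min(\tau,\tau^\alpha,h^{-2}).$$

**Proof of Theorem 5** Use the tuning of Theorem 6 with $\beta_*$ in place of $\beta$. It is admissible, $\kappa=1$, and $\sigma\le C(\log n)^{-2}$. Put $Q(u)=\langle u,Lu\rangle$ and $S(u)=\sum_i\int_0^{u_i}V_i$. Up to an additive constant,
$$J(hu)/h=\tfrac12Q(u)+\sum_iU_i(u_i)-\sigma S(u).$$

For $0\le j\le\log_2N$, let $\Pi_j$ average over dyadic cubes of side $2^j$, and let $u^{(j)}=\lfloor\Pi_ju\rfloor$. The Poincaré inequality on cubes says that $\mathrm{Id}-\Pi_j\preceq C4^j(-\Delta)$. The function $x\mapsto x^s$ is operator monotone and $\mathrm{Id}-\Pi_j$ is a projection, so $\mathrm{Id}-\Pi_j\preceq C4^{js}L$. Therefore
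$$\|u^{(j)}-u^{(j+1)}\|_1\le C2^{js}\big(|\Lambda|+Q(u)\big).$$

There are at most $n^{2|\Lambda|2^{-jD}}$ possible pairs $(u^{(j)},u^{(j+1)})$. For each pair, the increment of $S$ is Gaussian with variance at most $2\|u^{(j)}-u^{(j+1)}\|_1$. Since $s\le D$, a union bound shows that all increments are at most $C\sqrt{\log n}\,(|\Lambda|+Q(u))$ in absolute value, with probability at least $1-n^{-2}$.

With the same probability, both end terms are at most $C|\Lambda|\sqrt{\log n}$. For $S(u)-S(u^{(0)})$, use $\max_i\sup_{[0,1/h]}|V_i|\le C\sqrt{\log n}$. The coarsest contour is one of at most $n$ constants, and $S$ has variance at most $2|\Lambda|/h\le2|\Lambda|^2$ at each of them.

Summing over $j$, we obtain $\sigma|S(u)|\le\frac14(|\Lambda|+Q(u))$ for all contours, with probability at least $1-1/n$. Comparing the minimizer with $\tilde g$ and using (17) gives $\sum_iU_i(u_i^\star/h)\le C|\Lambda|\log n$. Now apply (16), and use $\mathcal E\le1$ on the exceptional event. ■

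**Proof of Theorem 6** Here $\kappa=1$, and $N^D/(nh)\le C(\log n)^{-4}$ gives admissibility. Take $\mu=h\ge N^{-2s}$. By (4),
$$\sigma^2\nu(L+\mu)^2\le Cn^{-1}h^{-1/\beta}\log n=C(\log n)^{-3},$$
so Lemma 3 applies.

Let $w^\pm$ minimize, over $(I/h)^\Lambda$, the deterministic energies
$$\tfrac12\langle w,Lw\rangle+\sum_iU_i(w_i)\mp3\mu\sum_iw_i .$$
Comparison with $\tilde g$, together with (16) and (17), gives $\mathcal E(hw^\pm)\le Ch\log n$.

Let $hv$ be an equilibrium, and suppose $v_i<w_i^-$. Then $v_i$ is below the upper constraint and $w_i^-$ is above the lower one. The first-order conditions and the monotonicity of $f_i$ give
$$(Lv)_i\ge f_i(hv_i)+\sigma V_i(v_i)\ge f_i(hw_i^-)+\sigma V_i(v_i)\ge(Lw^-)_i+3\mu+\sigma V_i(v_i).$$
Apply Lemma 3 to $w^-$, and its mirror image to $w^+$. With probability at least $1-2n^{-20}$, all equilibria satisfy $w^--3<v<w^++3$.

The function $y\mapsto\int_y^{g(x)}f(x,z)\,dz$ is nonnegative, convex and 1-Lipschitz. Hence
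$$\mathcal E(hv)\le\mathcal E(hw^-)+\mathcal E(hw^+)+3h\le Ch\log n .$$
On the exceptional event, $\mathcal E\le1$. ■

**Proof of Theorem 7** Let $r=n^{-\beta}$. We first show that the risk is at least $cr$ if the resolution is too coarse, the bandwidth too large or the contour too stiff. Every remaining tuning is then shown to be pinned.

*Step 1: reflection.* Let $w\ge\frac12$ be deterministic, and suppose that
$$f_i(y)+f_i(2w_i-y)\le2\lambda(Lw)_i\quad\text{whenever }y,\ 2w_i-y\in I. \tag{18}$$
We claim that $\mathbb P(\widehat u_i\le w_i)\ge\frac12$ for each $i$.

Reflect the noise in column $i$ about $w_i$ and change its sign. This preserves its law. Let $\check F$ and $\check u$ be the force and least equilibrium for the same $f$ with the reflected noise.

Put $v=2w-\widehat u\ge\frac18$. If $v_i<\frac78$, then $\widehat u_i>\frac18$, and so
$$\check F_i(v)=f_i(v_i)+f_i(\widehat u_i)-2\lambda(Lw)_i-F_i(\widehat u)\le0 .$$
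By (2), $\check u\le2w-\widehat u$. The events $\{\widehat u_i>w_i\}$ and $\{\check u_i>w_i\}$ are thus disjoint and equally likely. This proves the claim.

*Step 2: resolution and bandwidth.* Let $x^{(1)}$ denote the first coordinate of $x$. Take $g=\frac12+\frac18N^{-\alpha}\cos(2\pi Nx^{(1)})$ and $f=\operatorname{sign}(g-y)$. Every contour which is constant on the cubes has risk at least $cN^{-\alpha}$.

Next choose $c_2>0$ with $\int_{c_2}^\infty K=\frac13$. Let $f=\frac16$ below $g\equiv\frac12+c_2h$, and $f=-1$ above it. Then $f_i\le\frac16$ everywhere and $f_i(\frac12)=-\frac29$. So (18) holds with $w\equiv\frac12$, and the risk is at least $c_2h/12$.

If $D\ge4s$, admissibility gives $\max(N^{-\alpha},h)\ge r$, and the proof is complete. From now on we may assume that
$$D<4s,\qquad N\ge r^{-1/\alpha},\qquad h\le r .$$

*Step 3: stiffness.* Let $j=\lfloor c_3r^{-1/\alpha}\rfloor$, with $c_3$ small, and put
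$$g=\tfrac12+\tfrac18j^{-\alpha}\big(\cos(2\pi jx^{(1)})-\tfrac34\big)_+ .$$
Let $f=\frac18$ below $g$ and $f=-1$ above it. The vector $\psi_i=\cos(2\pi jx_i^{(1)})$ is an eigenvector of $L$, with eigenvalue $\omega\asymp(j/N)^{2s}$. Set
$$w=\tfrac12+h+\frac{1+\psi}{4\lambda\omega},\qquad\text{so that}\qquad2\lambda Lw=\psi/2 .$$

On cubes where $g\not\equiv\frac12$, we have $\psi_i\ge\frac12$, and the left side of (18) is at most $\frac14$. On the other cubes, one of its two terms equals $-1$, so it is at most $-\frac78$. Thus (18) holds.

If $\lambda\omega\ge1/r$, then $w\le\frac12+2r$. For small $c_3$ we also have $g\ge\frac12+3r$ on a fixed fraction of $\mathbb T^D$. The risk is then at least $cr$. We may therefore assume that
$$\lambda\le CN^{2s}r^{2s/\alpha-1}. \tag{19}$$

*Step 4: pinning.* The remaining tunings satisfy $\varepsilon^2\ge cr^{2-D/2s}\ge cr^2$. They also satisfy
$$(\kappa\sigma^q)^{4s-D}=\varepsilon^{4s}\kappa^{-D}\ge c\Big(\frac{N^D}{nr}\Big)^{2s}\big(N^{2s}r^{2s/\alpha}\big)^{-D}=cr^{4s-D}.$$
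Hence $\kappa F_*(\sigma)\ge cr$.

For a large constant $C_1$, define
$$\mu=C_1F_*\big(\sigma\sqrt{\log n}\big),\qquad\eta=48\kappa\mu,\qquad m=\eta h/\kappa=48\mu h,$$
and take the ramp $f(x,y)=\eta(\frac12-y)$. For large $n$, the following hold.

- By admissibility, $cr\sqrt{\log n}\le\eta\le C\varepsilon\sqrt{\log n}\le1$. In particular $f\in\mathcal D_\alpha$.
- Since $h\le r$, we have $m\le F_*(\sigma)\le\mu$.
- By (19) and $s\ge\alpha$, we have $mN^{2s}=\eta N^{2s}/\lambda\ge c\sqrt{\log n}\,r^{2-2s/\alpha}\ge1$.

Thus Lemma 4 applies with spring strength $m$. By (4) and $\nu\le1/\mu$, Lemma 3 applies with $\mu$.

Measure heights from $\frac12$ in units of $h$, and let $u$ be the least solution of $(L+m)u=\sigma V(u)$. Put
$$\Theta=\sup_{i,y}\frac{|V_i(y)|}{\sqrt{1+|y|}} .$$
Summing over unit intervals gives $\mathbb E\Theta^4\le Cn$. The maximum principle gives $\|u\|_\infty\le1+(\sigma\Theta/m)^2$. Since $\sigma/m=\varepsilon/(\eta h)\le n^2$, it follows that $\mathbb E\|u\|_\infty^2\le Cn^9$.

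Apply Lemma 3 with $w\equiv-3\mu/m=-1/(16h)$. Wherever $u_i<w_i$, we have $(Lu)_i\ge\sigma V_i(u_i)+3\mu$. By this and the moment bound, there is an event $\Omega$ of probability at least $1-2n^{-20}$ on which
$$v=\tfrac12+hu\ge\tfrac7{16}-3h\ge\tfrac18 .$$
Smoothing leaves the ramp unchanged, so $F_i(v)=0$ whenever $v_i\in I$. By (2), $\widehat u\le v$ on $\Omega$.

Lemma 4 and the Cauchy–Schwarz inequality now give
$$\mathbb E\big(\tfrac12-\widehat u_i\big)_+\ge-h\,\mathbb Eu_i-\mathbb E[\|u\|_\infty;\Omega^c]\ge\frac{\Phi}{48\mu}-Cn^{-5}\ge(\log n)^{-C}.$$
Finally,
$$\mathbb E\,\mathcal E(\widehat u)=\frac{\eta}{2|\Lambda|}\sum_i\mathbb E\big(\widehat u_i-\tfrac12\big)^2\ge r(\log n)^{-C}.\qquad■$$

**Proof of Theorem 8** The lower bound follows from (12).

For the upper bound, let $\mu=e^{-c_4/\sigma^2}$, $\ell=\lceil\mu^{-2/s}\rceil$ and $A=L+m+\mu$. For large $N$, partition $\Lambda$ into boxes $B$ with sides between $\ell$ and $2\ell$. The principal submatrices of $A$ satisfy $0\le A_B^{-1}\le(A^{-1})_B$. Hence $\nu(A_B)\le C$ by (4). If $c_4$ and $\sigma$ are small, Lemma 1 applies to each $A_B$.

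Fischer's inequality states that $\det H\le\prod_B\det H_B$ when $H\succ0$. Combining it with the independence of the blocks, and then with the concavity of $\log\det$, gives
$$\log Z_{m+\mu}\le\frac{|\Lambda|\log2}{\ell}+\log\frac{\prod_B\det A_B}{\det A}\le|\Lambda|\mu+\operatorname{tr}\Big[A^{-1}\Big(\bigoplus_BA_B-A\Big)\Big].$$

The entries of $A^{-1}$ are at most $1/\mu$. The entries of $\bigoplus_BA_B-A$ are nonnegative and sum to $\sum_B\langle\mathbf 1_B,L\mathbf 1_B\rangle$. By Jensen's inequality for the spectral measure of $-\Delta$,
$$\langle\mathbf 1_B,L\mathbf 1_B\rangle\le|B|(2D/\ell)^s\le C|B|\mu^2 .$$
Therefore $\log Z_{m+\mu}\le C|\Lambda|\mu$.

By (4), the sum in (10) is at most $|\Lambda|\mu^2\nu(L+m)^2\le C|\Lambda|\mu^2$. Thus $\log Z_m\le C|\Lambda|\mu$, and (9) gives $\Phi\le C\sigma\sqrt\mu\le e^{-c/\sigma^2}$. ■

## References

[1] R. M. Willett and R. D. Nowak, "Minimax optimal level-set estimation," *IEEE Trans. Image Process.*, vol. 16, 2007.

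[2] M. Kass, A. Witkin, and D. Terzopoulos, "Snakes: Active contour models," *Int. J. Comput. Vis.*, vol. 1, 1988.

[3] T. F. Chan and L. A. Vese, "Active contours without edges," *IEEE Trans. Image Process.*, vol. 10, 2001.

[4] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. Springer, 1993.

[5] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, 1999.

[6] C. Scott and R. D. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[7] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

[8] T. F. Chan, S. Esedoglu, and M. Nikolova, "Algorithms for finding global minimizers of image segmentation and denoising models," *SIAM J. Appl. Math.*, vol. 66, 2006.

[9] A. I. Larkin and Yu. N. Ovchinnikov, "Pinning in type II superconductors," *J. Low Temp. Phys.*, vol. 34, 1979.

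[10] A. A. Middleton, "Asymptotic uniqueness of the sliding state for charge-density waves," *Phys. Rev. Lett.*, vol. 68, 1992.

[11] G. Parisi and N. Sourlas, "Random magnetic fields, supersymmetry, and negative dimensions," *Phys. Rev. Lett.*, vol. 43, 1979.

[12] Y. V. Fyodorov, P. Le Doussal, A. Rosso, and C. Texier, "Exponential number of equilibria and depinning threshold for a directed polymer in a random potential," *Ann. Phys.*, vol. 397, 2018.

[13] Y. V. Fyodorov and P. Le Doussal, "Manifolds in high dimensional random landscape: complexity of stationary points and depinning," arXiv:1908.09217.

[14] G. Ben Arous, P. Bourgade, and B. McKenna, "Landscape complexity beyond invariance and the elastic manifold," *Comm. Pure Appl. Math.*, vol. 77, 2024.

[15] N. Dirr, P. W. Dondl, and M. Scheutzow, "Pinning of interfaces in random media," *Interfaces Free Bound.*, vol. 13, 2011.

[16] P. Dondl, M. Jesenko, and M. Scheutzow, "Pinning of interfaces in a random medium with zero mean," arXiv:2002.00800.

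[17] A. Rosso, P. Le Doussal, and K. J. Wiese, "Numerical calculation of the functional renormalization group fixed-point functions at the depinning transition," *Phys. Rev. B*, vol. 75, 2007.

[18] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
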